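# When Can a Conservative Imitator Recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative imitator gives each action no more probability than the demonstrator would, and hands over control with the probability that is left. The known construction for environments that never reset is conservative with high probability, and the cubes of its query probabilities have a finite sum. But a few misleading demonstrations can make it discard the true demonstrator and stop asking for good. We ask whether an imitator can *recover*: can it be conservative at all but finitely many timesteps, with probability one, for every demonstrator in a countable class? We show that the cube is the exact boundary. If querying with probability $\theta$ costs $\phi(\theta)$, recovery on a finite lifetime budget can be guaranteed if and only if $\phi(\theta)=o(\theta^3)$. At the cube, it is impossible even with two models. Our imitator lets models bet on the demonstrator's actions and charges them for the queries they cause. For a demonstrator of prior weight $w$, it also lowers the budget for lifelong conservatism with probability $1-\delta$ from order $\delta^{-3}w^{-4}$ to the optimal order $w^{-1}\log(1/\delta)$. Tuned for accuracy instead, it attains the optimal total cubed error, of order $w^{-1/3}$.

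## 1. Introduction

Guarantees in learning theory usually allow a small probability that the data are misleading. A learner that keeps receiving data can hope to outgrow a bad start. A learner that decides when to receive data may not, because the evidence that misled it also tells it to stop asking. If the environment never resets, there is no second run in which to do better.

The imitator of Cohen, Hutter, and Nanda (2022) is in this position. It keeps a set of top demonstrator models, takes each action with the smallest probability that any of them assigns, and otherwise queries the demonstrator. Its guarantees of resemblance to the demonstrator apply on the event that the true model never leaves the top set. Making that event likely requires a threshold tuned to the true model's prior weight, which the designer does not know. If the threshold is too high, or the imitator is unlucky, it can follow the wrong model forever.

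We ask whether this can be repaired. One might force occasional queries, or lower the threshold over time. We show that no repair can make the imitator eventually conservative with probability one while keeping the cubes of its query probabilities summable (Theorem 3). But if the cube is replaced by any function of smaller order, such as $\theta^3/\log(e/\theta)$, recovery is possible for every countable class, with any positive budget and no estimate of the true model's weight (Theorems 1 and 2). So the exponent 3 in their analysis belongs to the problem itself.

The same construction settles their question of whether the quartic dependence on the inverse prior weight can be improved. The optimal exponent is $1$ if the imitator must be conservative from the start. If it need only have small total error, the optimal exponent is $1/3$ with tuning and $1/2$ without (Theorems 4 and 5, Corollary 6). Once our imitator has recovered, it inflates the probability of any event by at most a factor subexponential in time (Theorem 7).

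Our imitator divides its query budget among the models as wealth. When the demonstrator acts, each model bets against the consensus prediction. Every model can raise the query probability by dissenting, and pays a fee for doing so. Only sufficiently wealthy models can veto actions. The true model wins twice its fees on average, so its wealth almost surely stays bounded away from zero. When small query probabilities cost much less than their cubes, the wealth needed for a veto tends to zero, and the true model eventually has enough.

Section 2 reviews related work, Section 3 gives the setting, Section 4 defines the imitator, and Section 5 illustrates it. Section 6 states the results. Section 7 outlines the arguments, Section 8 proves the lemmas, and Section 9 proves the main theorems. Appendix A lists notation, and Appendix B contains the remaining proofs.

## 2. Related Work

The closest work is Cohen et al. (2022), from which we take the setting, the error measure, and the idea of a minimum over top models. With threshold $\alpha$, action set $\mathcal A$, and prior weight $w$ on the truth, they bound the expected sum of cubed query probabilities by $|\mathcal A|\alpha^{-3}(24w^{-1}+12)$. The truth stays in their top set with probability at least $1-\alpha/w$. Conditioned on that event, they obtain a bound of the same order on the cubed errors. They give no lower bounds. Cohen et al. (2024) propose this imitator as a base policy for KL-regularized reinforcement learning.

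Lattimore, Hutter, and Sunehag (2013) study confidence bounds for a countable class when every outcome is observed. Their bounds on the squared Hellinger error hold at all times with probability $1-\delta$, and sum to order $w^{-1}(H+\log\frac1{w\delta})$, where $H$ is the entropy of the prior. Their construction needs $w$, and they suggest lowering its assumed value over time as future work. Related "knows what it knows" learners abstain when they cannot meet a fixed tolerance (Diuk et al., 2009; Li et al., 2011), and Sayedi et al. (2010) trade abstentions against mistakes. Classes in which one model dissents at a time, which we use for Theorem 5, are standard in that literature.

Other recent work on deferral bounds regret over a finite horizon. Sekhari et al. (2023) query a noisy expert selectively across episodes. Plaut et al. (2025) ask a mentor for help to avoid irreparable errors, assuming that advice transfers between nearby inputs. Goel et al. (2026) learn offline when to stop under shifted dynamics. To our knowledge, almost sure recovery of conservatism has not been studied.

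Several of our tools are borrowed. Moving wealth among forecasters according to their relative scores is a wagering mechanism (Lambert et al., 2008), and Freeman et al. (2020) turn such mechanisms into online learners. The bounded score $(p-p')/(p+p')$ appears in Suresh's (2021) robust hypothesis test, and its mean is Le Cam's divergence (Le Cam, 1986). The proof of Theorem 3 is a probabilistic version of the classical gliding hump argument.

## 3. Preliminaries

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. At timestep $t=0,1,\dots$, the record $h_t=(q_t,a_t,o_t)$ consists of a query indicator, an action, and an observation. The history is $h_{<t}=(h_0,\dots,h_{t-1})$. An environment $\mu$ samples $o_t$ given $h_{<t}q_ta_t$. A demonstrator model $\pi$ gives a distribution $\pi_t(a):=\pi(a\mid h_{<t})$. Both may depend on the entire history. Either is *fair* if it ignores the query indicators. An environment is *scripted* if it outputs a fixed sequence of observations.

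Let $\Pi$ be a countable class of models with positive prior weights $w(\pi)$ summing to 1. The true demonstrator is $\pi^d$, and $w_d:=w(\pi^d)$. Logarithms are natural.

An *imitator* maps $h_{<t}$ to numbers $\iota_t(a)\ge0$ with sum at most 1. With probability $\iota_t(a)$, it takes action $a$ itself and $q_t=0$. With probability $\theta_t:=1-\sum_a\iota_t(a)$, it queries, so $q_t=1$ and $a_t\sim\pi^d_t$. We write $\mathrm P$ and $\mathbb E$ for the resulting law and expectation, and $\mathrm P^d$ for the law when the demonstrator always acts.

**Definition (Recovery).** The *overreach* at time $t$ is
$$x_t:=\sum_a\big(\iota_t(a)-\pi^d_t(a)\big)_+ .$$
The imitator is *conservative* at time $t$ if $x_t=0$. Let $E_n$ be the event that it is conservative at every $t\ge n$. It *recovers* on the event $R:=\bigcup_nE_n$.

The error measured by Cohen et al. (2022) splits into querying and overreach:
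$$e_t:=\sum_a|\iota_t(a)-\pi^d_t(a)|=\theta_t+2x_t. \tag{1}$$

**Definition (Gauge).** A *gauge* is a function $\phi(\theta)=\theta\psi(\theta)$ on $[0,1]$, where $\psi$ is continuous and strictly increasing with $\psi(0)=0$. We set
$$\kappa(\theta):=\phi(\theta)/\theta^3,\qquad L:=\limsup_{\theta\downarrow0}\kappa(\theta)\in[0,\infty].$$

We read $\sum_t\phi(\theta_t)$ as the lifetime cost of querying. Every power $\theta^p$ with $p>1$ is a gauge. A finite cost forces $\theta_t\to0$.

## 4. Imitation

Our imitator has two parameters, a gauge $\phi$ and a budget $S>0$. Each model has a *wealth* $y_t(\pi)$ and a *stake* $s_t(\pi)$, with
$$y_0(\pi):=Sw(\pi)/64,\qquad s_t(\pi):=\min\{1,y_t(\pi)\}.$$
The *consensus* is the stake-weighted prediction
$$m_t(a):=\frac{\sum_\pi s_t(\pi)\pi_t(a)}{\sum_\pi s_t(\pi)}.$$
With the convention $0/0=0$, a model's *dissent* and the total dissent are
$$\Delta_t(\pi):=\frac12\sum_a\frac{(\pi_t(a)-m_t(a))^2}{\pi_t(a)+m_t(a)}\in[0,1],\qquad V_t:=\sum_\pi s_t(\pi)\Delta_t(\pi).$$
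The query probability is
$$\theta_t:=\max\{\theta\in[0,1]:\psi(\theta)\le4V_t\}. \tag{2}$$

If $\theta_t=0$, let $\iota_t=m_t$. If $\theta_t=1$, let $\iota_t=0$. Otherwise, the models with a veto are
$$\Pi_t:=\{\pi\in\Pi:s_t(\pi)\ge\kappa(\theta_t)\}. \tag{3}$$
Let $\ell_t(a)$ be the minimum of $m_t(a)$ and all $\pi_t(a)$ with $\pi\in\Pi_t$, and let
$$\iota_t(a):=(1-\theta_t)\frac{\ell_t(a)}{\sum_{a'}\ell_t(a')}.$$

After the action, wealth is updated by
$$y_{t+1}(\pi):=y_t(\pi)+\frac{s_t(\pi)}8\left(q_t\,\frac{\pi_t(a_t)-m_t(a_t)}{\pi_t(a_t)+m_t(a_t)}-\frac{\theta_t\Delta_t(\pi)}2\right). \tag{4}$$
The first term in parentheses is the bet, and the second is the fee. Lemmas 8 and 9 show that everything above is well defined.

The threshold in (3) depends on the query probability. For $\phi(\theta)=\theta^3$ it is always 1, whereas for $\phi(\theta)=\theta^4$ it is $\theta_t$, which tends to 0.

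## 5. Toy Example

An editor decides whether to send each manuscript out for review. There are two equally weighted models: she does so with probability $1/4$, or with probability $3/4$. With $\alpha=0.01$, the imitator of Cohen et al. (2022) queries half the time until one answer leads the other by five. Then it never queries again. By the gambler's ruin formula, it settles on the wrong model with probability $1/(1+3^5)=1/244$, and has overreach $1/2$ forever.

Suppose our imitator has been similarly misled, so the wrong model has stake 1 and the true model has a small stake $s$. The following approximations are only for illustration. The true model's dissent is about $1/4$, so under the cubic gauge $\theta_t\approx\sqrt s$. Per query, the true model wins about $1/32$ of its wealth on average and pays about $1/64$ in fees. It gradually earns back its veto.

The hard case is a disagreement that fades. Let the two probabilities be $1/2$ and $1/2+\varepsilon_t$, with $\varepsilon_t\to0$. Being conservative for both models requires $\theta_t\ge\varepsilon_t$, but the cubic gauge gives only $\theta_t\approx2\varepsilon_t\sqrt s$. Evidence arrives at a rate of order $\theta_t\varepsilon_t^2$, so if $\sum_t\varepsilon_t^3<\infty$, the true model may stay poor forever. Under the gauge $\theta^4$, however, $\theta_t\approx(4s\varepsilon_t^2)^{1/3}$. The true model then has a veto once $\varepsilon_t$ falls below about $s/2$, without any new evidence in its favor.

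## 6. Results

**Assumption (Realizability).** $\pi^d\in\Pi$.

Theorems 1, 2, 4, and 7 concern the imitator of Section 4. Unless stated otherwise, they hold for every class, prior, and environment. The first says that the budget is never exceeded. It does not even need realizability.

**Theorem 1 (Query Budget).** *On every history, $\sum_{t=0}^\infty\phi(\theta_t)\le S$.*

For $\phi(\theta)=\theta^p$, Hölder's inequality then bounds the expected number of queries before time $t$ by $S^{1/p}t^{1-1/p}$. The next two theorems answer our question.

**Theorem 2 (Recovery).**

1. *If $L=0$, then $\mathrm P(R)=1$.*
2. *If $\phi(\theta)=\theta^p$ with $p>3$, then with probability at least $1-\delta$, the imitator overreaches at most $S\big(64/(\delta Sw_d)\big)^{p/(p-3)}$ times.*
3. *If $0<L<\infty$, the imitator with parameters $\phi/(2L)$ and $S/(2L)$ satisfies $\sum_t\phi(\theta_t)\le S$ and*
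$$\mathrm P(R^c)\le\exp\left(1-\frac{Sw_d}{128L}\right).$$

The converse applies to all imitators, and it exhibits a stronger failure than non-recovery. Let
$$F:=\Big\{\textstyle\sum_tx_t^r=\infty\text{ for every }r\in(0,3)\Big\}\subseteq R^c.$$

**Theorem 3 (The Cube Is Critical).** *For each $N\ge1$, there is a class $\{\nu^0,\dots,\nu^N\}$ of fair models, with binary actions and observations, such that the following holds for every gauge with $L>0$ and every imitator.*

1. *Suppose $\sum_t\phi(\theta_t)<\infty$ almost surely whenever $\pi^d=\nu^0$ and the environment is scripted. Then $\mathrm P(F)>0$ for some scripted environment and some demonstrator in the class.*
2. *If moreover $\mathbb E\sum_t\phi(\theta_t)\le S$ in those cases, the environment and demonstrator can be chosen so that*
$$\mathrm P(F)\ge\frac1{20}\exp\left(-\frac{108S}{NL}\right).$$

For the worst class of $N+1$ equally weighted models, the best achievable probability of never recovering is therefore as follows.

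| Gauge | Example | Probability of never recovering on budget $S$ |
|---|---|---|
| $L=0$ | $\theta^3/\log(e/\theta)$ | $0$ |
| $0<L<\infty$ | $\theta^3$ | $\exp(-\Theta(S/(NL)))$, up to a constant factor |
| $L=\infty$ | $\theta^{2.99}$ | at least $1/20$, however large $S$ is |

The last row shows that the cube in the query bound of Cohen et al. (2022) cannot be lowered to a smaller power while keeping conservatism highly probable.

Recovery does not come at the expense of early conservatism. Define
$$f(y):=\begin{cases}1/y&0<y\le1,\\ e^{1-y}&y\ge1,\end{cases}$$
and note that $f(y)\le1/y$ for all $y>0$.

**Theorem 4 (Limited Overreach).** *If $\phi(\theta)\le\theta^3$ on $[0,1]$, then*

1. $\mathrm P(E_0)\ge1-e^{1-Sw_d/64}$,
2. $\mathbb E\sum_tx_t^3\le42\sqrt{f(Sw_d/64)}\le336\,(Sw_d)^{-1/2}$.

So the budget $S=64w_d^{-1}\log(e/\delta)$ buys lifelong conservatism with probability $1-\delta$, for any number of actions. The corresponding bound of Cohen et al. (2022) has order $|\mathcal A|\delta^{-3}w_d^{-4}$. Part 2 is unconditional: with any budget, the imitator converges to the demonstrator almost surely. It also shows that the range $r<3$ in the definition of $F$ cannot be extended. Both parts are optimal up to constant factors and constants in the exponent.

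**Theorem 5 (Unavoidable Overreach).** *Let $N\ge1$, $S>0$, and $z=S/N$. There is a class $\{\nu^0,\dots,\nu^N\}$ of fair models such that, in any environment, any imitator with $\mathbb E\sum_t\theta_t^3\le S$ under $\nu^0$ satisfies*
$$\max_{\pi^d}\mathrm P(E_0^c)\ge\frac{e^{-77z}}{36},\qquad\max_{\pi^d}\mathbb E\sum_tx_t^3\ge\frac{e^{-77z}}{5184\sqrt z}.$$

This determines how the total error depends on the prior.

**Corollary 6 (Optimal Exponents).** *With $\phi(\theta)=\theta^3$, our imitator satisfies*
$$\mathbb E\sum_te_t^3\le9S+6048\,(Sw_d)^{-1/2}.$$
*With $S=1$, this is $O(w_d^{-1/2})$ for all demonstrators at once. Given a lower bound $\underline w\le w_d$, the choice $S=\underline w^{-1/3}$ makes it $O(\underline w^{-1/3})$. No method achieves a smaller exponent in either statement over all classes and priors.*

Finally, we turn to the purpose of conservatism, which is to keep unlikely events unlikely. Write $\mathrm P^d(\cdot\mid h_{<n})$ for the law when the demonstrator takes over after $h_{<n}$.

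**Theorem 7 (Unlikeliness after Recovery).** *Let $\mu$ and $\pi^d$ be fair, let $\phi(\theta)=\theta^p$ with $p\ge3$, and let $K_t=S^{1/p}t^{1-1/p}$.*

1. *For all $n\le t$, all $h_{<n}$, and all $B\subseteq(\mathcal A\times\mathcal O)^t$,*
$$\mathrm P(B\cap E_n\mid h_{<n})\le e^{K_t}\,\mathrm P^d(B\mid h_{<n}).$$
2. *Suppose $p>3$ and $\pi^d$ always gives every action positive probability. If $B_t\subseteq(\mathcal A\times\mathcal O)^t$ and $\sum_te^{K_t}\mathrm P^d(B_t)<\infty$, then $\mathrm P$-almost surely only finitely many $B_t$ occur.*

For $n=0$, the first bound is linear in $\mathrm P^d(B)$, where that of Cohen et al. (2022) decays polylogarithmically. The second statement involves neither an exceptional event nor the prior weight.

These results have limits. Recovery does not undo an earlier action, so a designer worried about irreversible harm still needs the large budget in Theorem 4. The lower bounds are worst-case, and the environment in Theorem 3 depends on the imitator. The threshold concerns the summed cost of query probabilities; we do not claim that recovery requires a larger count of queries. We also do not address computation.

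## 7. Roadmap and Notation for the Proofs

The upper bounds rest on three facts. Total wealth falls in proportion to the cost of querying (Lemma 8). The query probability is large enough to honor every veto (Lemma 9). And the function $f$ of the true model's wealth is a supermartingale (Lemma 10). We abbreviate
$$Y_t:=\sum_\pi y_t(\pi),\qquad s^d_t:=s_t(\pi^d),\qquad\Delta^d_t:=\Delta_t(\pi^d),\qquad Z_t:=f(y_t(\pi^d)),$$
and write $\mathbb E_t$ for expectation given $h_{<t}$.

The lower bounds compare one imitator under two demonstrators (Lemma 11). If they differ by $\varepsilon$, conservatism for both requires a query probability of at least $\varepsilon$. Querying at that rate costs $\phi(\varepsilon)$ and yields information of order $\varepsilon^3$. When $L>0$, the environment can choose gaps for which finite cost buys only finite information, so neither demonstrator is ever ruled out.

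In the lower bounds, $\mathrm P_j$ and $\mathbb E_j$ refer to the demonstrator $\nu^j$. We write $x^j_t$ and $F_j$ for $x_t$ and $F$ computed against $\nu^j$. These are functions of the history, so they make sense under any demonstrator.

## 8. General Wagering and Testing Results

**Lemma 8.** *On every history, all wealths are positive, and $Y_{t+1}\le Y_t-\phi(\theta_t)/64$.*

**Proof idea.** The bets cannot create wealth, and the fees destroy it.

**Proof.** Suppose inductively that the wealths at time $t$ are positive and summable. The parenthesis in (4) lies in $[-3/2,1]$, so $y_{t+1}(\pi)\ge\frac{13}{16}y_t(\pi)>0$.

For $m>0$, the function $v\mapsto(v-m)/(v+m)$ is concave on $v\ge0$ and vanishes at $m$. Since $m_t(a)$ is the stake-weighted mean of the $\pi_t(a)$, Jensen's inequality gives
$$\sum_\pi s_t(\pi)\frac{\pi_t(a)-m_t(a)}{\pi_t(a)+m_t(a)}\le0.$$
If $m_t(a)=0$, every term is zero. Summing (4) over $\pi$ gives $Y_{t+1}\le Y_t-\theta_tV_t/16$, and $V_t\ge\psi(\theta_t)/4$ by (2). ∎

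In particular, the stakes are summable, so $\Pi_t$ is finite.

**Lemma 9.** *If $0<\theta_t<1$, then $\sum_a\ell_t(a)\ge1-\theta_t$. Moreover, whenever $x_t>0$,*
$$0<\theta_t<1,\qquad\psi(\theta_t)=4V_t,\qquad s^d_t<\kappa(\theta_t),\qquad x_t^2\le\Delta^d_t.$$

**Proof idea.** Models with a veto have large stakes, so their dissent is well represented in $V_t$.

**Proof.** We drop the subscript $t$, except on $\Pi_t$. Suppose $0<\theta<1$, so that $\psi(\theta)=4V$ by continuity. Let
$$D(a):=\sum_{\pi\in\Pi_t}\frac{(\pi(a)-m(a))^2}{\pi(a)+m(a)}.$$
If $\ell(a)<m(a)$, then $\ell(a)=\pi(a)$ for some $\pi\in\Pi_t$ with $\pi(a)+m(a)\le2m(a)$. So in all cases $(m(a)-\ell(a))^2\le2m(a)D(a)$. Hence
$$1-\sum_a\ell(a)\le\sum_a\sqrt{2m(a)D(a)}\overset{(a)}\le2\sqrt{\sum_{\pi\in\Pi_t}\Delta(\pi)}\overset{(b)}\le\sqrt{\frac{4V}{\kappa(\theta)}}\overset{(c)}=\theta,$$
where (a) is the Cauchy–Schwarz inequality, (b) follows from (3), and (c) uses $\psi(\theta)=\theta^2\kappa(\theta)$. Therefore $\iota\le\ell\le m$.

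If $\theta=1$, then $x=0$. If $\theta=0$, then $V=0$, so every model agrees with $m$ and again $x=0$. Thus $x>0$ requires $0<\theta<1$. Since $\iota\le\ell$, it also requires $\pi^d\notin\Pi_t$. Finally, $x\le\frac12\sum_a|m(a)-\pi^d(a)|\le\sqrt{\Delta^d}$ by Cauchy–Schwarz. ∎

**Lemma 10.** *We have $\mathbb E_tZ_{t+1}\le Z_t(1-\theta_t\Delta^d_t/42)$. Consequently, for $0<\lambda\le1$,*
$$\mathrm P(\exists t:s^d_t<\lambda)\le\lambda f(Sw_d/64). \tag{5}$$

**Proof idea.** The true model's net gain has a positive mean, comparable to its variance. Its bets are proportional to its wealth below 1 and have fixed size above 1. The two branches of $f$ match these two regimes.

**Proof.** Let $\sigma(y)=\min\{1,y\}$, so that $(-\log f)'=1/\sigma$. Fix $y>0$ and put $s=\sigma(y)$. Since $\sigma$ is 1-Lipschitz, $\sigma(y+sv)\le s(1+v)$ for $v\ge0$, and the reverse inequality holds for $-1<v\le0$. So for $u>-1$, of either sign,
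$$\log\frac{f(y)}{f(y+su)}=\int_0^u\frac{s\,dv}{\sigma(y+sv)}\ge\int_0^u\frac{dv}{1+v}=\log(1+u). \tag{6}$$

Now drop the subscript $t$, and let $g=(\pi^d-m)/(\pi^d+m)$. Writing $2\pi^d=(\pi^d+m)+(\pi^d-m)$ gives
$$\sum_a\pi^d(a)g(a)=\Delta^d.$$
Also, $\sum_a\pi^d(a)g(a)^2\le\sum_a(\pi^d(a)+m(a))g(a)^2=2\Delta^d$.

The true model's wealth changes by $s^du$, where $u=\frac18\big(q\,g(a_t)-\theta\Delta^d/2\big)\ge-\frac3{16}$. The two moment bounds give $\mathbb E_tu=\theta\Delta^d/16$ and
$$\mathbb E_tu^2\le\tfrac1{64}\Big(2\theta\Delta^d-\tfrac34(\theta\Delta^d)^2\Big)\le\frac{\theta\Delta^d}{32}.$$
Therefore
$$\frac{\mathbb E_tZ_{t+1}}{Z_t}\overset{(a)}\le\mathbb E_t\left[1-u+\frac{u^2}{1+u}\right]\overset{(b)}\le1-\frac{\theta\Delta^d}{16}+\frac{\theta\Delta^d}{26}\le1-\frac{\theta\Delta^d}{42},$$
where (a) follows from (6), since the bracket equals $1/(1+u)$, and (b) uses $1+u\ge13/16$.

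So $Z_t$ is a non-negative supermartingale. Ville's (1939) inequality states that such a process ever reaches $c$ with probability at most $Z_0/c$. Since $s^d_t<\lambda$ implies $Z_t>1/\lambda$, we obtain (5). ∎

The last lemma collects standard facts about two-point testing.

**Lemma 11.** *Fix any imitator and environment. Let demonstrators $\pi,\pi'$ induce laws $\mathrm P,\mathrm P'$ and overreaches $x_t,x_t'$.*

1. *On every history, $\theta_t+x_t+x_t'\ge\frac12\sum_a|\pi_t(a)-\pi'_t(a)|$.*
2. *Suppose $\mathbb E\sum_t\theta_t\,\mathrm{KL}(\pi_t\|\pi'_t)\le K<\infty$. If $\mathrm P(A)\ge c>0$, then $\mathrm P'(A)\ge(2e^K)^{-1/c}$.*

**Proof.** For part 1, sum the inequality $\iota_t\le\min\{\pi_t,\pi_t'\}+(\iota_t-\pi_t)_++(\iota_t-\pi_t')_+$ over actions.

For part 2, the two laws have the same conditional distributions except for actions that follow a query. The chain rule bounds their divergence over any finite horizon by $K$. The divergence on infinite histories is the limit of these, so it is also at most $K$. By data processing, and because binary entropy is at most $\log2$,
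$$K\ge\mathrm P(A)\log\frac1{\mathrm P'(A)}-\log2.$$
Rearranging gives the claim. ∎

## 9. Key Proofs

**Proof of Theorem 1.** Sum the inequality of Lemma 8, using $Y_0=S/64$ and $Y_t>0$. ∎

**Proof of Theorem 2.** First suppose $L<1$, and fix $\lambda\in(L,1)$. By Theorem 1, $\theta_t\to0$ on every history. So for all large $t$, either $\theta_t=0$ or $\kappa(\theta_t)<\lambda$. By Lemma 9, overreach at such a time implies $s^d_t<\lambda$. Applying (5) and letting $\lambda\downarrow L$,
$$\mathrm P(R^c)\le L\,f(Sw_d/64). \tag{7}$$
This proves part 1.

For part 2, let $\lambda=\min\{1,\delta Sw_d/64\}$. By (5) and $f(y)\le1/y$, with probability at least $1-\delta$ we have $s^d_t\ge\lambda$ for all $t$. On that event, overreach requires $\theta_t^{p-3}>\lambda$. If $\lambda=1$, this never happens. Otherwise, by Theorem 1, it happens at most $S\lambda^{-p/(p-3)}$ times.

For part 3, Theorem 1 gives the budget. The rescaled gauge has $1/2$ in place of $L$, and the true model's initial wealth is $y=Sw_d/(128L)$. If $y\ge1$, then (7) gives $\mathrm P(R^c)\le e^{1-y}$. If $y<1$, that bound is trivial. ∎

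**Proof of Theorem 4.** Here $\kappa\le1$, so by Lemma 9, overreach implies $s^d_t<1$. Part 1 follows from (5) with $\lambda=1$ when $Sw_d\ge64$, and is trivial otherwise.

For part 2, suppose $x_t>0$. Then $Z_t=1/s^d_t$ and $\theta_t^2\ge\psi(\theta_t)=4V_t\ge4s^d_t\Delta^d_t$. Hence
$$x_t^3\le(\Delta^d_t)^{3/2}\le\tfrac12\theta_t\Delta^d_t\sqrt{Z_t}.$$
The outer inequality also holds when $x_t=0$. By Lemma 10 and concavity of the square root,
$$\mathbb E_t\sqrt{Z_{t+1}}\le\sqrt{Z_t}\,(1-\theta_t\Delta^d_t/84).$$
So $x_t^3\le42\big(\sqrt{Z_t}-\mathbb E_t\sqrt{Z_{t+1}}\big)$. Taking expectations and summing gives $\mathbb E\sum_tx_t^3\le42\sqrt{Z_0}$. ∎

We now prove the converse.

**Proof idea of Theorem 3.** The environment holds a small gap between two models open until the imitator has probably stopped covering it. This must happen, because covering it forever has infinite cost. The environment then moves to a much smaller gap. The imitator has probably paid for nearly all of each stage, so its finite cost limits the information that the stages reveal.

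**Proof of Theorem 3.**

*The class.* Fix a list, indexed from 0, in which every pair $(j,\eta)$ with $1\le j\le N$ and rational $\eta\in(0,1/8]$ appears infinitely often. The number of 1s observed so far points to an entry of the list. Timestep $t\ge1$ is a *$(j,\eta)$-trial* if $o_{t-1}=0$ and the current entry is $(j,\eta)$. On such a trial, $\nu^j$ picks action 1 with probability $\frac12+2\eta$. In all other cases, every model flips a fair coin.

*The scales.* Fix $0<\lambda<L$. By continuity, for each $k\ge1$ there is a rational $\eta_k\in(0,2^{-10k^2}]$ with $\phi(\eta_k)\ge\lambda\eta_k^3$. Let $n_k=\lceil2^{-10k}\eta_k^{-3}\rceil$. Then
$$\sum_kn_k\eta_k^3\le2\sum_k2^{-10k}<\frac1{500},\qquad n_k\eta_k^r\ge2^{10k^2(3-r)-10k}\to\infty\quad(0<r<3). \tag{8}$$
Call a $(j,\eta_k)$-trial *slack* if $\theta_t<\eta_k$. By Lemma 11, a slack trial has $x^0_t+x^j_t\ge\eta_k$.

*The environment.* We write the script in stages $(k,j)$, running through $j=1,\dots,N$ for each $k=1,2,\dots$ in turn. To begin stage $(k,j)$, append 1s until the current entry is $(j,\eta_k)$.

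If the script now continued with 0s forever, the hypothesis would give $\theta_t\to0$ almost surely under $\nu^0$, so all late trials would be slack. There is therefore a least $T$ such that, with $\mathrm P_0$-probability at least $1/2$, at least $n_k$ of the first $T$ trials of this stage are slack. Call it $T_{k,j}$, and note that $T_{k,j}\ge n_k$. Append $T_{k,j}$ zeros and end the stage. Later observations do not affect the law of the query probabilities on these trials.

*Overreach.* Fix $j\ge1$. Each stage $(k,j)$ contains at least $n_k$ slack trials with $\mathrm P_0$-probability at least $1/2$. By the reverse Fatou lemma, with probability at least $1/2$ this happens for infinitely many $k$. In that case, (8) gives $\sum_t(x^0_t+x^j_t)^r=\infty$ for every $r\in(0,3)$.

If neither $F_0$ nor $F_j$ held, then because overreach is at most 1, both $\sum_t(x^0_t)^r$ and $\sum_t(x^j_t)^r$ would be finite for a common $r<3$. That would make $\sum_t(x^0_t+x^j_t)^r$ finite too. Hence
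$$\mathrm P_0(F_0)+\mathrm P_0(F_j)\ge\tfrac12. \tag{9}$$

*Cost.* Let $C_j$ be the sum of $\phi(\theta_t)$ over the trials of model $j$, and let $c_k=(T_{k,j}-n_k)\eta_k^3$. Let $H_k$ be the event that fewer than $n_k$ of the first $T_{k,j}-1$ trials of stage $(k,j)$ are slack. By minimality of $T_{k,j}$, we have $\mathrm P_0(H_k)>1/2$. On $H_k$, at least $T_{k,j}-n_k$ trials are not slack, and each of them costs at least $\lambda\eta_k^3$. So
$$C_j\ge\lambda\sum_kc_k\mathbf 1_{H_k}. \tag{10}$$

*Information.* Let $I_j$ be the sum of $\theta_t\eta_k^2$ over all $(j,\eta_k)$-trials, for all $k$. A slack trial contributes at most $\eta_k^3$. Any other trial contributes at most $\theta_t\psi(\eta_k)/\lambda\le\phi(\theta_t)/\lambda$. With (8), this gives
$$I_j\le\sum_kc_k+\frac1{500}+\frac{C_j}\lambda. \tag{11}$$
On a $(j,\eta_k)$-trial, $\mathrm{KL}(\nu^0_t\|\nu^j_t)=-\frac12\log(1-16\eta_k^2)\le9\eta_k^2$. At other timesteps this divergence is zero.

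*Part 1.* Take $j=1$, and choose $M_0$ with $\mathrm P_0(C_j\le M_0)\ge3/4$. By (10),
$$M_0\ge\mathbb E_0\big[C_j\mathbf 1_{C_j\le M_0}\big]\ge\frac\lambda4\sum_kc_k.$$
So by (11), $I_j$ is finite $\mathrm P_0$-almost surely. If $\mathrm P_0(F_0)>0$, we are done. Otherwise, by (9), the event $A=F_j\cap\{I_j\le M\}$ has positive $\mathrm P_0$-probability for some finite $M$.

Let $\pi'$ follow $\nu^j$ at time $t$ if the partial sum of $I_j$ through time $t$ is at most $M$, and follow $\nu^0$ otherwise. That partial sum is a function of $h_{<t}$, so $\pi'$ is a valid demonstrator. Lemma 11 with $K=9M$ shows that $A$ has positive probability under $\pi'$. The laws under $\pi'$ and $\nu^j$ agree on subsets of $\{I_j\le M\}$, so $\mathrm P_j(F_j)>0$.

*Part 2.* Different models have disjoint trials, so some $j$ has $\mathbb E_0C_j\le S/N$. By (10), $\sum_kc_k\le2S/(N\lambda)$. By (11), $\mathbb E_0I_j\le3S/(N\lambda)+1/500$.

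If $\mathrm P_0(F_0)\ge1/4$, we are done. Otherwise $\mathrm P_0(F_j)\ge1/4$ by (9), and Lemma 11 with $K=9\,\mathbb E_0I_j$ gives
$$\mathrm P_j(F_j)\ge\frac1{16}\exp\left(-\frac{108S}{N\lambda}-\frac{36}{500}\right)\ge\frac1{18}\exp\left(-\frac{108S}{N\lambda}\right).$$
Taking $\lambda$ close enough to $L$, or large enough if $L=\infty$, gives the stated bound. ∎

## 10. Conclusion

We have determined when an imitator in a non-resetting environment can be sure of eventually becoming conservative. It can do so on a finite budget exactly when the cost of a query probability is of smaller order than its cube. At the cube, the best probability of overreaching infinitely often has the same exponential order as the best probability of overreaching once. A single wagering construction attains these bounds, along with the optimal dependence of the total error on the prior. A designer who overestimates the true model's prior weight loses the guarantee of early conservatism, but need not lose convergence or recovery.

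## References

- M. K. Cohen, M. Hutter, and N. Nanda. Fully general online imitation learning. *Journal of Machine Learning Research*, 23, 2022.
- M. K. Cohen, M. Hutter, Y. Bengio, and S. Russell. RL, but don't do anything I wouldn't do. arXiv:2410.06213, 2024.
- C. Diuk, L. Li, and B. R. Leffler. The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. *ICML*, 2009.
- R. Freeman, D. M. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- S. Goel, J. Pei, and J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.
- N. S. Lambert, J. Langford, J. Wortman, Y. Chen, D. Reeves, Y. Shoham, and D. M. Pennock. Self-financed wagering mechanisms for forecasting. *ACM Conference on Electronic Commerce*, 2008.
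- T. Lattimore, M. Hutter, and P. Sunehag. Concentration and confidence for discrete Bayesian sequence predictors. *ALT*, 2013.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: A framework for self-aware learning. *Machine Learning*, 82, 2011.
- B. Plaut, H. Zhu, and S. Russell. Avoiding catastrophe in online learning by asking for help. *ICML*, 2025.
- A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.
- A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.
- A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2021.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## Appendix A. Notation and Definitions

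| Notation | Meaning |
|---|---|
| $\pi^d$, $w_d$ | the demonstrator and its prior weight |
| $\iota_t(a)$, $\theta_t$ | probability of taking $a$ unassisted; probability of querying |
| $x_t$, $e_t$ | overreach; total error $\theta_t+2x_t$ |
| $E_n$, $R$ | no overreach from time $n$ on; recovery |
| $F$ | $\sum_tx_t^r=\infty$ for every $r\in(0,3)$ |
| $\phi$, $S$ | gauge and budget |
| $\psi$, $\kappa$, $L$ | $\phi(\theta)/\theta$; $\phi(\theta)/\theta^3$; $\limsup_{\theta\downarrow0}\kappa(\theta)$ |
| $y_t(\pi)$, $s_t(\pi)$, $Y_t$ | wealth, stake, total wealth |
| $m_t$, $\Delta_t(\pi)$, $V_t$ | consensus, dissent, total dissent |
| $\Pi_t$, $\ell_t$ | models with a veto; the minimum over them and the consensus |
| $Z_t$ | $f(y_t(\pi^d))$ |

## Appendix B. Omitted Proofs

**Proof of Theorem 5.** Let $T=\lceil576z+z^{-1/2}\rceil$, and divide the first $NT$ timesteps into $N$ blocks of length $T$. Actions are binary. Every model picks action 1 with probability $1/4$, except that $\nu^j$ does so with probability $3/4$ during block $j$, for $1\le j\le N$.

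Choose a block $j$ with $\mathbb E_0\sum\theta_t^3\le z$. Here and below, sums run over that block. By Hölder's inequality and subadditivity of $v\mapsto v^{2/3}$,
$$\mathbb E_0\sum\theta_t\le T^{2/3}z^{1/3}\le576^{2/3}z+1+z^{1/3}\le70z+2,$$
where the last step uses $z^{1/3}\le(z+2)/3$. Within the block, $\mathrm{KL}(\nu^0_t\|\nu^j_t)=\frac12\log3$, and elsewhere it is zero. So Lemma 11 gives, for every event $A$,
$$\mathrm P_0(A)\ge\tfrac12\quad\Longrightarrow\quad\mathrm P_j(A)\ge\tfrac14\,3^{-70z-2}\ge\tfrac1{36}e^{-77z}. \tag{12}$$

Lemma 11 also gives $\theta_t+x^0_t+x^j_t\ge1/2$ throughout the block. By convexity, $\theta_t^3+(x^0_t)^3+(x^j_t)^3\ge1/72$. Let $A=\{\sum(x^j_t)^3\ge T/144\}$. Outside $A$,
$$\sum\theta_t^3+\sum(x^0_t)^3>T/144. \tag{13}$$

For the first bound, we may assume $\mathrm P_0(\exists t:x^0_t>0)\le1/4$, since otherwise $\nu^0$ witnesses it. By (13) and Markov's inequality, $\mathrm P_0(A^c)\le1/4+144z/T\le1/2$. The event $A$ implies overreach against $\nu^j$, so (12) gives the bound.

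For the second bound, we may assume $\mathbb E_0\sum(x^0_t)^3\le T/576$, since otherwise $\nu^0$ witnesses it. Then $\mathrm P_0(A^c)\le144(z+T/576)/T\le1/2$. By (12),
$$\mathbb E_j\sum(x^j_t)^3\ge\frac T{144}\cdot\frac{e^{-77z}}{36}\ge\frac{e^{-77z}}{5184\sqrt z}.\qquad∎$$

**Proof of Corollary 6.** By (1) and convexity, $e_t^3\le9(\theta_t^3+2x_t^3)$. Theorems 1 and 4 give the upper bound.

For the exponent $1/3$, take the class of Theorem 5 with $S=N^{1/3}$ and the uniform prior, so $\underline w=1/(N+1)$. For any imitator, either $\mathbb E_0\sum_t\theta_t^3>N^{1/3}$, or Theorem 5 applies with $z=N^{-2/3}$. Since $e_t\ge\max\{\theta_t,x_t\}$, in both cases some demonstrator has $\mathbb E\sum_te_t^3=\Omega(N^{1/3})$.

For the exponent $1/2$, suppose a method guarantees $\mathbb E\sum_te_t^3\le Cw_d^{-\gamma}$ for every class, prior, and demonstrator. Take the class of Theorem 5 with $S=2^\gamma C$. Give $\nu^0$ weight $1/2$ and each other model weight $1/(2N)$. The hypothesis of Theorem 5 holds, so $C(2N)^\gamma=\Omega(\sqrt N)$ as $N\to\infty$. Hence $\gamma\ge1/2$. ∎

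**Proof of Theorem 7.** Let $G_k=\mathbf 1[x_k=0]/(1+\theta_k)$. For every history and action,
$$G_k\big(\iota_k(a)+\theta_k\pi^d_k(a)\big)\le\pi^d_k(a). \tag{14}$$
The parenthesis is the probability of $a$, summed over both values of $q_k$. This one-step comparison is the one used by Cohen et al. (2022).

Fix the actions and observations at times $n,\dots,t-1$. Weight the conditional probability of each corresponding history by $\prod_{k=n}^{t-1}G_k$, and sum out $q_{t-1},q_{t-2},\dots,q_n$ in that order, applying (14) each time. By fairness, the factors contributed by $\pi^d$ and $\mu$ do not depend on the indicators still to be summed. The result is at most the demonstrator's probability of the fixed continuation. Summing over continuations in $B$,
$$\mathbb E\Big[\mathbf 1_B\prod_{k=n}^{t-1}G_k\;\Big|\;h_{<n}\Big]\le\mathrm P^d(B\mid h_{<n}).$$
On $E_n$, the product is at least $\exp(-\sum_{k<t}\theta_k)\ge e^{-K_t}$, by Theorem 1 and Hölder's inequality. This proves part 1.

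For part 2, fix $n$ and a history $h_{<n}$ of positive $\mathrm P$-probability. By fairness and the positivity assumption, its actions and observations have some probability $b>0$ under $\mathrm P^d$. By part 1,
$$\sum_{t\ge n}\mathrm P(B_t\cap E_n\mid h_{<n})\le b^{-1}\sum_te^{K_t}\mathrm P^d(B_t)<\infty.$$
By the Borel–Cantelli lemma, given $h_{<n}$, the probability that $E_n$ holds and infinitely many $B_t$ occur is zero. There are countably many choices of $n$ and $h_{<n}$, and $\mathrm P(\bigcup_nE_n)=1$ by Theorem 2. So almost surely only finitely many $B_t$ occur. ∎
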